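# How Much Can a Treatment Policy Hide? Sharp Bounds for Robust Causal Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust causal domain adaptation, a diagnosis must remain accurate under every treatment policy, including policies that depend on the disease. We ask how much harder this dependence can make diagnosis. Let $h$ be the worst-case entropy of a disease with $n$ states under policies that cannot see it, and let $V$ be the minimax loss against all policies. For logarithmic loss, we prove that $Ve^V\le nh$, for every prior and every causal graph whose mutable variables have no latent parents. A closed-form transformation of the graph surgery estimator achieves this guarantee. For Brier loss on the three-variable diagnostic graph with a uniform prior, we prove that $V/(1-V)\le nh$. Monty Hall games attain both bounds. We also give a sharp bound that does not depend on $n$, and find the exact trade-off for a uniform binary disease.

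**Keywords:** domain adaptation, confounding, minimax decision making, entropy inequality, Monty Hall problem

## 1. Introduction

The diagnostic value of a symptom can depend on the treatment a patient has received. A randomized trial measures this value for each treatment. Outside a trial, however, treatments are chosen in response to the patient's condition, and the way they are chosen varies between hospitals.

Van Ommen [11] models this as a game. An adversary selects the distribution of a treatment $Y$ given a disease $X$, an invariant mechanism produces a symptom $Z$, and a decision maker predicts $X$ from $Y$ and $Z$. He characterizes the adversary's optimal strategies and solves a binary example under Brier and logarithmic loss. In that example, access to $X$ is worth very little. The logarithmic loss is $0.477$ under either fixed treatment, and the worst policy raises it only to $0.481$. Our question is how much such access can be worth in general.

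A game show suggests that it can be worth more. A car is behind one of three doors, and the host opens a door. A host who opens it blindly exposes the car one time in three, as in the 'Monty Fall' problem [6]. A host who knows where the car is never has to expose it. We will show that games of this kind are extremal. Under logarithmic loss, they remain so even among problems with arbitrary priors and many rounds of treatments and tests.

Our setting is the robust Bayes framework of Grünwald and Dawid [2], which Van Ommen et al. [12] applied to generalized Monty Hall problems. The predictor that is optimal against blind policies is the *graph surgery estimator* of Subbaswamy et al. [10]. It is known not to be minimax in general [9]. Liu et al. [5] give a graphical condition for its optimality, and a counterexample on the diagnostic graph. Christiansen et al. [1] and Kühne et al. [4] use interventions that remove confounding to prove optimality of causal or invariant predictors under further conditions. Our bounds quantify what is lost when such conditions fail.

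The closest inequalities we know of compare the capacity of a channel with its mutual information under a uniform input. For binary inputs, Shulman and Feder [7] show that Z-channels are extremal for that comparison. Theorem 4 below is an analogue for conditional entropy.

## 2. Problem Definition

All variables take finitely many values, and logarithms are natural. The target $X$ takes $n\ge2$ values. In the *diagnostic setting* of [11],
$$P(x,y,z)=p_x\,\pi(y\mid x)\,W_{x,y}(z). \tag{1}$$
The strictly positive prior $p$ and the symptom mechanism $W$ are known, and the policy $\pi$ is arbitrary.

The *general setting* is a Bayesian network on $X$, a vector $O$ of observed variables, and possibly some latent variables. Some components of $O$ are *mutable*. Their parents may include $X$ and other observed variables, but no latent variables. A *policy* $\pi$ specifies the conditional distribution of each mutable variable given its parents. Then
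$$P_\pi(x,o)=\pi_x(o)\,\mu_x(o), \tag{2}$$
where $\pi_x(o)$ is the product of the mutable factors, and $\mu_x(o)$ is the product of the other factors, summed over the latent variables. The decision maker knows $\mu$. Equation (1) is the case $O=(Y,Z)$ with $Y$ mutable.

A policy is *blind* if none of its factors depends on $x$. It may still respond to earlier observations. Under any blind policy, the conditional distribution of $X$ given $o$ is the surgery estimator
$$\sigma_o(x)=\frac{\mu_x(o)}{\sum_{x'}\mu_{x'}(o)}.$$
We discard those $o$ for which the denominator is zero, since they never occur.

### 2.1. Loss Functions and Entropy

A prediction is a distribution $Q$ for $X$. Its logarithmic loss is $L(x,Q)=-\log Q(x)$, and its Brier loss is $L(x,Q)=\sum_{x'}(\mathbf 1_{x'=x}-Q(x'))^2$. We define the generalized entropy [2] on all nonnegative vectors by
$$H(w)=\inf_Q\sum_x w_xL(x,Q).$$
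It is homogeneous of degree one and nondecreasing in each coordinate. For $w\ne0$, the two losses give
$$H_{\log}(w)=\sum_xw_x\log\frac{\|w\|_1}{w_x},\qquad H_{\rm Brier}(w)=\|w\|_1-\frac{\|w\|_2^2}{\|w\|_1}.$$

We will compare the *blind value* $h$ with the *minimax value* $V$:
$$h=\max_{\pi\text{ blind}}\sum_oH\big(P_\pi(\cdot,o)\big),\qquad V=\inf_{(Q_o)}\,\sup_\pi\ \mathbf E_\pi L(X,Q_O). \tag{3}$$
Clearly $h\le V$.

In the diagnostic setting, put $F_y(q)=\sum_zH\big((q_xW_{x,y}(z))_x\big)$ for any nonnegative vector $q$. Then
$$h=\max_yF_y(p),\qquad V=\max_\pi\sum_{y:P_\pi(y)>0}P_\pi(y)\,F_y\big(P_\pi(\cdot\mid y)\big). \tag{4}$$
The second identity follows from the minimax theorem [8], because the distributions (1) form a compact convex set. For logarithmic loss, apply that theorem to predictions with all entries at least $\varepsilon$ and let $\varepsilon\to0$. The restriction costs at most $-\log(1-n\varepsilon)$, as one sees by replacing $Q$ with $(1-n\varepsilon)Q+\varepsilon$.

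In this setting we also write
$$I=H(p)-h,\qquad J=H(p)-V.$$
Thus $I$ is the information about $X$ in the least informative arm of a randomized trial, while $J$ is the information that remains under the worst policy. We have $0\le J\le I$.

The adversary faces a trade-off in making $J$ small. It can suppress a symptom by withholding a treatment from the patients in whom that treatment would be revealing. But the decision maker sees the treatment, so this selection itself reveals something about $X$.

## 3. Results

We start with the games that will turn out to be extremal. For $1\le k\le n$, the *Monty Hall instance* $M(n,k)$ has uniform $X$, and its treatments are the $k$-element sets of values of $X$ (the doors left closed). The symptom is $Z=*$ if $X\in Y$, and $Z=X$ otherwise.

Under a fixed treatment, the posterior is uniform on $k$ points with probability $k/n$, and is a point mass otherwise. An adversary who chooses $Y$ uniformly among the sets containing $X$ always leaves the posterior uniform on $k$ points. This is optimal, because no posterior can have larger support. Table 1 records the resulting values.

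**Table 1:** The values of $M(n,k)$.

| Loss | $h$ | $V$ |
|---|---|---|
| logarithmic | $(k/n)\log k$ | $\log k$ |
| Brier | $(k-1)/n$ | $1-1/k$ |

Our main theorem gives the matching upper bound for logarithmic loss, together with a strategy that guarantees it. It is proved in Appendix A.

**Theorem 1 (Logarithmic loss on general graphs)** *In the general setting with logarithmic loss, let $v\ge0$ solve $ve^v=nh$, and put $\tau=e^{-v}/(1+v)$. Define $Q_o$ on the support of $\sigma_o$ by*
$$Q_o(x)\ \propto\ \exp\!\Big(-\tau\,\frac{H(\sigma_o)}{\sigma_o(x)}\Big). \tag{5}$$
*Then $\mathbf E_\pi L(X,Q_O)\le v$ for every policy $\pi$. In particular,*
$$Ve^V\le nh, \tag{6}$$
*with equality for every $M(n,k)$.*

The number $v$ is the Lambert function evaluated at $nh$, and it satisfies $v\le\log(1+nh)$. The bound is close to sharp between the equality cases too. With $k=\lfloor e^v\rfloor$, the instance $M(n,k)$ has blind value at most $h$ and minimax value greater than $v-1/k$.

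The strategy (5) needs only the surgery estimator and the number $h$, and the transformation can matter a great deal. Let $X$ be uniform, and let $Y$ and $Z$ take the same $n$ values as $X$. If $Y\ne X$, let $Z=X$. If $Y=X$, let $Z$ be uniform on the other $n-1$ values. Then $\sigma_{y,z}$ assigns $1/n$ to $y$ and $1-1/n$ to $z$, so $nh\le1+\log n$. Under the policy $Y=X$, the surgery estimator has loss $\log n$, the same as ignoring the data. The strategy (5) has expected loss at most $\log(2+\log n)$ under every policy.

Brier and logarithmic loss generally lead to different worst-case policies [11]. Nevertheless, the same instances are extremal for both. The next theorem is proved in Appendix B.

**Theorem 2 (Brier loss)** *In the diagnostic setting with Brier loss,*
$$\frac V{1-V}\le\frac h{\min_xp_x}. \tag{7}$$
*For uniform $X$ the right-hand side is $nh$, and equality holds for every $M(n,k)$.*

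For uniform $X$ in the diagnostic setting, these theorems bound the fraction of information that can be hidden. The left-hand sides of (6) and (7) are convex in $V$. Replacing them by their tangents at $V=H(p)$ gives
$$J\ge\frac I{1+\log n}\quad\text{(logarithmic loss)},\qquad J\ge\frac In\quad\text{(Brier loss)}.$$
Both factors are asymptotically exact: by Table 1, the ratio $I/J$ in $M(n,n-1)$ is $1+\log n-o(1)$ for logarithmic loss and $n-1$ for Brier loss.

If the symptom has few values, there is also a guarantee that depends on neither $n$ nor the prior. It takes the form of Fano's inequality, and is proved in Appendix C.

**Theorem 3 (Symptoms with few values)** *In the diagnostic setting with logarithmic loss, suppose that $Z$ takes $d\ge2$ values, and put $s=e^{-J}$. Then $s\in[1/d,1]$ and*
$$I\le s\log\frac1s+(1-s)\log\frac{d-1}{1-s}. \tag{8}$$
*For every $d$ and every rational $s\in[1/d,1]$, some instance attains equality.*

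For example, suppose a binary test yields at least half a bit about the disease in every arm of a trial. Then treatment and test together yield at least $0.168$ bits in every hospital, however many disease states there are.

Finally, we return to the example of [11]. For $\eta\in[0,1]$, let $E_\eta$ be the instance with binary variables, uniform $X$, and
$$P(Z=1\mid X,Y)=\begin{cases}\eta&\text{if }Y=X,\\1&\text{otherwise.}\end{cases}$$
That example is $E_{1/2}$. The blind value of $E_\eta$ is $H(1,\eta)/2$, which increases continuously from $0$ to $H(\frac12,\frac12)$. The following is proved in Appendix D.

**Theorem 4 (The exact binary trade-off)** *Consider either loss, and any diagnostic instance with uniform binary $X$. Define $\eta$ by $H(1,\eta)=2h$. Then*
$$V\le\max_{0\le a\le1}H(1-a,\eta a), \tag{9}$$
*with equality for $E_\eta$. For Brier loss this implies $J\ge\frac{25}{27}I$, with equality for $E_{1/4}$.*

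So the increase from $0.477$ to $0.481$ noted in the introduction is the largest possible for a uniform binary disease with that blind value, whatever the number of treatments and symptom values.

## 4. Conclusion

The difficulty of diagnosis under blind treatment policies limits its difficulty under all policies. For logarithmic loss, the limit holds on general graphs, is guaranteed by an explicit predictor, and is attained by Monty Hall games. The predictor need not be minimax for an individual instance.

Our Brier bound is restricted to the diagnostic graph, and we have shown it to be sharp only for uniform priors. We do not know whether $1/\min_xp_x$ in (7) can always be replaced by $n$. For $n\ge3$, the exact trade-off between consecutive Monty Hall values also remains open.

## Appendix A. Proof of Theorem 1

The first lemma contains everything we need about the graph.

**Lemma 5** *For every policy $\pi$, we have $\mathbf E_\pi\big[H(\sigma_O)/\sigma_O(X)\big]\le nh$.*

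**Proof.** By (2) and homogeneity of $H$, the expectation equals
$$\sum_x\ \sum_{o:\mu_x(o)>0}\pi_x(o)H(\mu(o))\le\sum_x\sum_o\pi_x(o)H(\mu(o)).$$
Fix $x$, and substitute this constant for the argument $X$ in every mutable factor. This gives a blind policy with joint distribution $(x',o)\mapsto\pi_x(o)\mu_{x'}(o)$. Its conditional entropy is $\sum_o\pi_x(o)H(\mu(o))$, which is therefore at most $h$. ∎

The second lemma bounds the normalizing constant in (5).

**Lemma 6** *Let $H=H_{\log}$. For every $\tau>0$ and every distribution $\sigma$ on a finite set,*
$$\Phi(\sigma):=\sum_{x:\sigma_x>0}e^{-\tau H(\sigma)/\sigma_x}\le\sup_{K\ge1}Ke^{-\tau K\log K},$$
*where $K$ ranges over real numbers.*

**Proof.** The term for $x$ is at most $\sigma_x^\tau$, so $\Phi$ is continuous on the closed simplex. We may thus assume that $\sigma$ maximizes $\Phi$, and we discard the coordinates outside its support. If only one coordinate remains, then $\Phi=1$ and we are done.

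Otherwise, write $c_x=H(\sigma)/\sigma_x$. As a function of positive vectors, $\Phi$ is invariant under scaling, so all its partial derivatives vanish at $\sigma$. Since $\partial H/\partial\sigma_j=\log(1/\sigma_j)$ there, this says
$$\frac{H(\sigma)}{\sigma_j^2}\,e^{-\tau c_j}=\log\frac1{\sigma_j}\ \sum_x\frac{e^{-\tau c_x}}{\sigma_x}.$$
Hence $e^{-\tau c_j}$ is proportional to $\sigma_j^2\log(1/\sigma_j)$.

Let $\sigma_1$ be a largest coordinate, and put
$$r_x=\frac{\sigma_x}{\sigma_1},\qquad N=\sum_xr_x=\frac1{\sigma_1},\qquad \ell=\log N>0,\qquad A=\sum_xr_x\log\frac1{r_x}\ge0.$$
Then $c_1=N\log N+A$, and the proportionality gives
$$\Phi(\sigma)=Ke^{-\tau c_1},\qquad\text{where } K=1+\frac1\ell\sum_{x\ne1}r_x^2\Big(\ell+\log\frac1{r_x}\Big).$$
It therefore suffices to prove
$$K\log K\le N\log N+A. \tag{10}$$
This is immediate if $K\le N$, so assume $K>N$. Put $s=\max_{x\ne1}\sqrt{r_x}\in(0,1]$. We will show that $K-N\le A/(1+s)$ and $\log K\le s$. Both steps use the inequality between the geometric and logarithmic means,
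$$\sqrt r\,\log(1/r)\le1-r\qquad(0<r\le1). \tag{11}$$

Let $\gamma(r)=r/\ell-\sqrt r$. By (11),
$$K-N=\sum_{x\ne1}\Big(\frac{r_x^2}\ell\log\frac1{r_x}-r_x(1-r_x)\Big)\le\sum_{x\ne1}\gamma(r_x)\,r_x\log\frac1{r_x}.$$
Some $\gamma(r_x)$ in this sum must be positive, so $\ell<s$ and $\gamma(s^2)>0$. Since $\gamma$ is convex and $\gamma(0)=0$, every $\gamma(r_x)$ in the sum is at most $\gamma(s^2)$. Moreover, $\ell\ge\log(1+s^2)\ge2s^2/(2+s^2)$. Hence
$$\gamma(s^2)\le1-s+\frac{s^2}2\le\frac1{1+s},$$
where the last step uses $(1+s)(1-s+s^2/2)=1-s^2(1-s)/2$. This proves $K-N\le A/(1+s)$.

Next, take $x\ne1$ and write $u=\sqrt{r_x}\le s$. By (11) and $\ell<s$,
$$r_x\Big(\ell+\log\frac1{r_x}\Big)\le u^2s+u(1-u^2)=u+u^2(s-u)\le s.$$
Since $(e^t-1)/t$ is increasing, it follows that
$$K-1\le\frac s\ell\,(N-1)=s\,\frac{e^\ell-1}\ell\le e^s-1.$$
This proves $\log K\le s$. By convexity of $t\log t$,
$$K\log K-N\log N\le(1+\log K)(K-N)\le A,$$
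which is (10). ∎

**Proof of Theorem 1.** The function $u\mapsto u-\tau ue^u$ is concave on $[0,\infty)$, and by the choice of $\tau$ its derivative vanishes at $v$. Lemma 6 with $K=e^u$ thus gives $\log\Phi(\sigma_o)\le v-\tau ve^v=v-\tau nh$. Consequently
$$-\log Q_o(x)\le v+\tau\Big(\frac{H(\sigma_o)}{\sigma_o(x)}-nh\Big)$$
whenever $\sigma_o(x)>0$. All other pairs $(x,o)$ have probability zero under every policy. Taking expectations and applying Lemma 5 proves the guarantee, and with it (6). The equality cases are in Table 1. ∎

## Appendix B. Proof of Theorem 2

Here $H=H_{\rm Brier}$. Write $G(w)=\|w\|_2^2/\|w\|_1$ and $G(0)=0$, so that $H(w)=\|w\|_1-G(w)$.

**Lemma 7** *Let $j\ge1$ and $\kappa=(\sqrt j+1)/(2j)$. Let $a\in\mathbf R_{\ge0}^j$, and let $b$ be a nonnegative vector of any length, possibly zero. Their concatenation satisfies*
$$G(a,b)\le\sum_{i=1}^j\Big(\frac{a_i}j+\kappa(a_i-1)^2\Big)+\frac{\|b\|_2^2}4.$$

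**Proof.** Put $N=\|a\|_1$, $M=\|a\|_2^2$ and $\beta=\|b\|_2$. The sum over $i$ equals $g=N/j+\kappa(M-2N+j)$. Since $\|b\|_1\ge\beta$, it suffices to show that
$$\Delta:=(N+\beta)(g+\beta^2/4)-M-\beta^2\ge0.$$

If $j=1$, then $M=N^2$ and $g=1-N+N^2$. Expanding shows that
$$\Delta=N(1-N-\beta/2)^2+\beta(1-\beta/2)^2\ge0.$$

For $j\ge2$, write
$$\Delta=(Ng-M)+\beta\Big(g-\Big(1-\frac N4\Big)\beta+\frac{\beta^2}4\Big).$$
For fixed $N$, the first term is affine in $M$, and $N^2/j\le M\le N^2$. Its values at these two endpoints are $\kappa N(N-j)^2/j$ and $\kappa N(N-\sqrt j)^2$, so it is nonnegative.

The second term is clearly nonnegative if $N\ge4$. If $N<4$, put $m=N/j$. From $M\ge N^2/j$, $\kappa j\ge1$ and $j\ge2$ we get
$$g\ge m+(1-m)^2\ge(1-m/2)^2\ge(1-N/4)^2.$$
So the second term is at least $\beta(1-N/4-\beta/2)^2\ge0$. ∎

**Lemma 8** *Let $w=(w_x)$ be a nonempty finite family of nonnegative random variables with $\mathbf Ew_x=1$ and finite second moments. Put $t_x=1/\mathbf Ew_x^2\in(0,1]$. Then $\mathbf EH(w)\ge\sum_xt_x-1$.*

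**Proof.** Let $B=\{x:t_x>1/2\}$. If this set is empty, let $B$ be any singleton instead. Put $j=|B|$, take $\kappa$ from Lemma 7, and define
$$s_x=\min(1,\sqrt j\,t_x)\quad(x\in B),\qquad s_x=2t_x\quad(x\notin B).$$
All $s_x$ are at most one, so $H(w)\ge H((s_xw_x)_x)$. Apply Lemma 7 to this scaled vector, with $a$ consisting of the coordinates in $B$. Taking expectations gives
$$\mathbf EH(w)\ge\sum_{x\in B}\Big[\Big(1-\frac1j\Big)s_x-\kappa\Big(\frac{s_x^2}{t_x}-2s_x+1\Big)\Big]+\sum_{x\notin B}\Big[s_x-\frac{s_x^2}{4t_x}\Big].$$
Each bracket in the second sum equals $t_x$. It remains to show that each bracket in the first sum is at least $t_x-1/j$.

If $s_x=\sqrt j\,t_x$, the identity $1-1/j+2\kappa=2\kappa\sqrt j$ shows that the bracket equals $\kappa j\,(t_x-1/j)$. This suffices: for $j=1$ we have $\kappa j=1$, and for $j\ge2$ we have $\kappa j\ge1$ and $t_x>1/j$.

Otherwise $s_x=1$ and $t_x\ge1/\sqrt j\ge\kappa$. The bracket is then $1-1/j-\kappa(1-t_x)/t_x\ge t_x-1/j$. ∎

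**Proof of Theorem 2.** By (4), there are a treatment $y$ and a distribution $q$ with $V\le F_y(q)$. Draw $Z$ from $R=\sum_xq_xW_{x,y}$. For $x$ in the support of $q$, put $w_x=W_{x,y}(Z)/R(Z)$. These variables have mean one. With $t_x$ as in Lemma 8, the Cauchy–Schwarz inequality gives
$$1-F_y(q)=\sum_xq_x^2\,\mathbf Ew_x^2=\sum_x\frac{q_x^2}{t_x}\ge\frac1{\sum_xt_x},$$
where the sums run over the support of $q$. By Lemma 8, followed by monotonicity and homogeneity of $H$,
$$\sum_xt_x-1\le\mathbf EH(w)\le F_y(1,\dots,1)\le\frac{F_y(p)}{\min_xp_x}\le\frac h{\min_xp_x}.$$
Together these give $1/(1-V)\le1+h/\min_xp_x$, which is (7). The equality cases are in Table 1. ∎

## Appendix C. Proof of Theorem 3

Write $D$ for relative entropy. Since $0\le J\le I\le\log d$, we have $s\in[1/d,1]$.

Take a maximizing policy in (4), and put $q_y=P(\cdot\mid y)$ and $R_y=\sum_xq_y(x)W_{x,y}$. The chain rule for mutual information gives
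$$J=\sum_{y:P(y)>0}P(y)\Big[D(q_y\|p)+\sum_xq_y(x)D(W_{x,y}\|R_y)\Big].$$
Fix a $y$ whose bracket is at most $J$, and drop it from the notation. By Jensen's inequality,
$$\sum_xp_xe^{-D(W_x\|R)}\ge\sum_{x:q(x)>0}q(x)\,\frac{p_x}{q(x)}\,e^{-D(W_x\|R)}\ge e^{-J}=s. \tag{12}$$
If $s=1$, then every $W_x$ equals $R$, so $I=0$ and (8) holds.

Otherwise, put $t=(1-s)/(d-1)$ and $\rho=s/t\ge1$. Then $R'(z)=t\,\big(1+(\rho-1)R(z)\big)$ is a distribution. For any distribution $U$ on the values of $Z$, summing over its support,
$$\begin{aligned}
\log\frac1t-D(U\|R')&=\sum_zU(z)\log\frac{1+(\rho-1)R(z)}{U(z)}\\
&\ge\sum_zU(z)\log\Big(1+(\rho-1)\frac{R(z)}{U(z)}\Big)\\
&\ge\log\big(1+(\rho-1)e^{-D(U\|R)}\big)\\
&\ge e^{-D(U\|R)}\log\rho.
\end{aligned}$$
The first inequality uses $U(z)\le1$. The second uses convexity of $u\mapsto\log(1+(\rho-1)e^u)$, and is trivial if $D(U\|R)=\infty$. The third uses concavity of the logarithm.

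Now $I$ is at most the mutual information under the fixed treatment $y$, which is at most $\sum_xp_xD(W_x\|R')$. Taking $U=W_x$ and using (12), we obtain $I\le\log(1/t)-s\log\rho$. This is (8).

For sharpness, write $f(s)$ for the right-hand side of (8). Given a rational $s\in[1/d,1]$, choose $n\ge2$ and $k$ so that $k/n=s$ and $d-1$ divides $n-k$. In $M(n,k)$, split the complement of each treatment into $d-1$ equal parts. When $X\notin Y$, let $Z$ report only the index of the part containing $X$.

This instance has $I=f(s)$. Choosing $Y$ uniformly among the sets containing $X$ shows that $V\ge\log k$, so $e^{-J}\ge s$. On the other hand, (8) gives $f(s)\le f(e^{-J})$. Since $f$ is strictly decreasing on $[1/d,1]$, we conclude that $e^{-J}=s$. ∎

## Appendix D. Proof of Theorem 4

We use a sign-change argument in the style of Karlin and Novikoff [3]. By (4), it suffices to bound $F_y(q)$ for each treatment $y$ and distribution $q$. A point mass has $F_y(q)=0$, so after relabelling $X$ we may assume $q_1\ge q_0>0$. Since $F_y(1,1)\le2h$, there is an $\eta'\le\eta$ with $H(1,\eta')=F_y(1,1)$.

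Let $B$ be the posterior probability of $X=1$ under the uniform prior and the fixed treatment $y$. Let $B'$ be the same quantity for treatment $1$ in $E_{\eta'}$. Both have mean $1/2$, and $B'$ takes values in $\{b_0,1\}$, where $b_0=\eta'/(1+\eta')$. Define
$$\phi(b)=H(1-b,b),\qquad\psi(b)=H\big(q_0(1-b),q_1b\big).$$
By homogeneity and the choice of $\eta'$,
$$\mathbf E\phi(B)=\mathbf E\phi(B'),\qquad F_y(q)=2\,\mathbf E\psi(B),\qquad H(q_0,\eta'q_1)=2\,\mathbf E\psi(B').$$

Put $m(b)=q_0(1-b)+q_1b$. Differentiation shows that $\phi''<0$ and $\psi''=\rho\,\phi''$ on $(0,1)$, where $\rho=q_0q_1/m$ for logarithmic loss and $\rho=(q_0q_1)^2/m^3$ for Brier loss. In both cases $\rho$ is continuous and nonincreasing on $[0,1]$.

Let $U(t)=\mathbf E(B-t)_+-\mathbf E(B'-t)_+$. On $[0,b_0]$ the second expectation equals $1/2-t$, so $U\ge0$ there. On $[b_0,1]$ the second expectation is affine, so $U$ is convex there, with $U(1)=0$. Hence there is a $t_0$ such that $U\ge0$ on $[0,t_0]$ and $U\le0$ on $[t_0,1]$.

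For $f\in\{\phi,\psi\}$, the function $t(1-t)f''(t)$ is bounded, and
$$f(b)=\int_0^1f''(t)\big[(b-t)_+-b(1-t)\big]\,dt,$$
because $f(0)=f(1)=0$. As $B$ and $B'$ have equal means, $\mathbf Ef(B)-\mathbf Ef(B')=\int_0^1f''U$. In particular $\int_0^1\phi''U=0$, and so
$$\mathbf E\psi(B)-\mathbf E\psi(B')=\int_0^1\big(\rho(t)-\rho(t_0)\big)\,\phi''(t)\,U(t)\,dt\le0.$$
Thus $F_y(q)\le H(q_0,\eta'q_1)\le H(q_0,\eta q_1)$, which proves (9). In $E_\eta$, the policy with $P(Y=x\mid X=x)=a$ for both $x$ has conditional entropy $H(1-a,\eta a)$. So $E_\eta$ attains equality.

For Brier loss, put $r=\sqrt\eta$. Then $h=r^2/(1+r^2)$, and the maximum in (9) is $2r^2/(1+r)^2$, attained at $a=1/(1+r)$. If $r=1$, then $I=J=0$. Otherwise,
$$\frac JI\ge\frac{(1+3r)(1+r^2)}{(1+r)^3}=\frac{25}{27}+\frac{2(2r-1)^2(7r+1)}{27(1+r)^3}.$$
This is at least $25/27$, and $E_{1/4}$ gives equality throughout. ∎
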